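# Width determines the H-infinity price of a nonzero Fiedler bound in networks of identical agents with two integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a platoon of identical vehicles with two integrators in the open loop, a uniform bound on the Fiedler eigenvalue makes the $\mathcal H_\infty$ norm grow exponentially. We determine what such a bound costs on an arbitrary directed graph. The agents are identical SISO linear systems with two integrators, coupled by nonnegative weights whose sum is at most one for each agent. We assume positive low-frequency position and velocity gains, stable remaining poles, and stability of a single loop for every gain in $(0,2]$. Consider all stable networks with at most $N$ followers, depth at least $D$ and Fiedler eigenvalue at least $\lambda$. The logarithm of the least possible leader-to-follower $\mathcal H_\infty$ norm is, up to constant factors and an additive constant,
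$$\log(2D)+\frac{D}{\lambda^{-1/2}+\log(N/D)} .$$
The lower bound needs only the presence of at least two integrators. For fixed $\lambda$, exponential growth in the depth can therefore be avoided exactly when the width $N/D$ tends to infinity. Nearest-neighbor sensing in the plane is enough: with $\ell$ rows, $W\le \ell$ lanes and fixed $\lambda$, the optimal norm is $\exp(\Theta(\ell/\log 2W))$.

## I. Introduction

A formation controlled by relative measurements should converge at a rate that does not deteriorate with its size. It should also avoid amplifying the motion of its leader. In a single lane, for identical vehicles with two integrators, these aims conflict.

Predecessor following amplifies exponentially [1]. The reason is the integral constraint on the complementary sensitivity [2], and related limitations hold for strings with limited communication range [3]. Symmetric bidirectional control reduces the growth of the $\mathcal H_\infty$ norm to linear [4], [5], but the Laplacian eigenvalues then approach zero. Asymmetric weights keep them away from zero, in platoons and in lattices [6]. For double integrators with PD control, asymmetry brings back exponential growth, which was named *harmonic instability* in [7].

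Herman, Martinec, Hurák and Šebek [8] identified the eigenvalue bound as the cause. With two integrators, every bidirectional platoon with a uniformly bounded Fiedler eigenvalue is harmonically unstable, whichever stabilizing linear controller its vehicles share. The result was extended in [9] to all input-output pairs of a platoon. To our knowledge, this is the closest earlier work. Both proofs rely on the path graph, whose eigenvalues are real and whose transfer functions have no zeros or interlacing zeros contributed by the graph. A product form exists for general digraphs too [10], but it lacks these properties.

Other work changes the dynamics. Different couplings for position and velocity are studied in [11], and cascades of consensus protocols in [12]. Pates [13] removes the growth in predecessor following by giving the vehicles different controllers on widely separated time scales. For general graphs, [14] shows when a vanishing Fiedler eigenvalue destroys stability. See [15] for a survey.

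It was asked in [8] whether harmonic instability is inherent in every nearest-neighbor interaction with uniformly bounded eigenvalues, and the question was answered there for one lane. This raises two further questions. Can another topology escape the trade-off while the agents stay identical? If so, by how much?

We answer both for the model of [8], with the path replaced by an arbitrary weighted digraph.

- Theorem 1 gives the order of the logarithm of the optimal norm for every size, depth and Fiedler bound. It assumes exactly two integrators and a stability condition met by, for example, every PD-controlled double integrator with positive gains.
- Theorem 2 gives the lower bounds for any agent with at least two integrators. In particular, every stable network of depth $D$ has norm at least $cD/\log(2D)$, so no topology gives a bounded norm.
- Theorem 3 shows, under the assumptions of Theorem 1, that the answer to the question of [8] changes in the plane. There are harmonically stable nearest-neighbor formations whose nonzero Laplacian eigenvalues all equal one. This is possible only if the number of lanes grows, but it may grow arbitrarily slowly.

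The upper and lower bounds have a common source. With two integrators, the stabilizing complex gains near zero form a cusp. Moving a pole through this cusp, from gain $1$ to gain $\mu$, takes about $\mu^{-1/2}$ steps, and each step costs a constant factor in the number of vehicles. A network of width $W$ can thus imitate a platoon with eigenvalue bound about $1/\log^2 W$, and it can do no better.

Section II introduces the model. Section III proves the scaling law, and Section IV treats lanes and other special cases. Technical proofs are in the appendices.

## II. Preliminaries and model

*Notation.* The vector of ones is $\mathbf 1$, the $k$th unit vector is $e_k$, and $\jmath=\sqrt{-1}$. Inequalities between matrices are entrywise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the agent model and may change from line to line.

### A. System model

There is a leader, indexed $0$, and there are $N$ followers. All followers have the same real, rational, strictly proper open loop $M(s)=q(s)/p(s)$, with $p$ and $q$ coprime. It includes the vehicle and its controller. After the desired offsets are subtracted, the positions satisfy
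$$y_i=M(s)\Big[\sum_{j\ne i}w_{ij}(y_j-y_i)+r_i\Big],\qquad w_{ij}\ge0,\qquad \sum_{j\neq i} w_{ij}\le1, \tag{1}$$
where $r_i$ is an external input. The last condition is a normalization, since a common bound on the gains can be absorbed into $M$.

If $w_{ij}>0$, we say that $i$ *senses* $j$ and draw a link $i\to j$. We assume that every follower is joined to the leader by a directed chain of links. The *distance* $d_i$ is the length of a shortest such chain. The *depth* is $D=\max_i d_i$, and $N/D$ is the *width*. A platoon has width one.

The reduced Laplacian $L\in\mathbb R^{N\times N}$ has entries $L_{ii}=\sum_{j\ne i} w_{ij}$, where the sum includes $j=0$, and $L_{ij}=-w_{ij}$ for $j\neq i$. Put $b=L\mathbf 1=(w_{i0})_i$. The matrix $I-L$ is nonnegative and has spectral radius below one. By the Perron–Frobenius theorem, $L$ has a real eigenvalue $\lambda\in(0,1]$ whose real part is the smallest in the spectrum. This is the *Fiedler eigenvalue*, as in [8].

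Let $T_i(s)$ be the transfer function from $y_0$ to $y_i$. For an asymptotically stable network we write
$$\gamma_i=\|T_i\|_\infty,\qquad \gamma=\max_i\gamma_i .$$

**Definition 1.** A sequence of stable networks with $D\to\infty$ is *harmonically stable* if $\limsup\gamma^{1/D}\le1$. Otherwise it is *harmonically unstable*.

This carries the notion of [7], [8] over to graphs. The exponent is $1/D$ and not $1/N$, so harmonic stability cannot be obtained by padding a network with vehicles close to the leader.

The lower bounds will require only that $M$ has at least two integrators, that is, a pole of order at least two at the origin. The constructions use the following assumption.

**Assumption 1.** Near the origin, $M(s)=(k_0+k_1s+O(s^2))/s^2$ with $k_0,k_1>0$. The other poles of $M$ are in the open left half-plane, and $p+\mu q$ is Hurwitz for every $\mu\in(0,2]$.

The interval $(0,2]$ contains all real eigenvalues that (1) allows. The assumption holds for $M=(k_0+k_1s)/s^2$ with any $k_0,k_1>0$. By the Routh test it also holds for the model simulated in [8].

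### B. Vehicle interconnection and destabilizing gains

We separate the agent from the graph in the usual way [16]. The set of destabilizing gains is
$$\Omega=\{z\in\mathbb C:\ p+zq\text{ has a root with }\operatorname{Re}s\ge0\}.$$
It is closed, and it consists of the finite values of $-1/M(s)$ for $\operatorname{Re}s\ge0$. The network is stable if and only if $L$ has no eigenvalue in $\Omega$. Define
$$G(z)=(L-zI)^{-1},\qquad f(z)=G(z)b=\mathbf 1+zG(z)\mathbf 1 . \tag{2}$$
Equation (1) becomes $y=f(z)y_0+G(z)r$ with $z=-1/M(s)$. For a stable network, the maximum modulus principle gives
$$\gamma_i=\sup_{z\in\Omega}|f_i(z)| . \tag{3}$$
With an integrator in the loop we have $0\in\Omega$, so $\gamma_i\ge f_i(0)=1$.

The next two lemmas are proved in Appendix A. The first describes the cusp.

**Lemma 1.**

a) If $M$ has at least two integrators, there is $B\ge1$ such that $|\operatorname{Im}z|\ge B|z|^{3/2}$ implies $z\in\Omega$. With at least three integrators, $\Omega$ contains a neighborhood of zero.

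b) Under Assumption 1 there is $\beta\in(0,1]$ such that $|z-\mu|\ge\beta\mu^{3/2}$ for all $z\in\Omega$ and all $\mu\in(0,2]$.

For $\operatorname{Re}z<\lambda$,
$$f(z)=\int_0^\infty e^{zt}e^{-Lt}b\,dt . \tag{4}$$
Each entry of $e^{-Lt}b$ is a probability density. It is the density of the time at which a Markov chain with jump rates $w_{ij}$ reaches the leader. In particular, $f_i$ is positive and increasing on $(-\infty,\lambda)$.

**Lemma 2.** For every network and every follower $i$,

a) $|f_i(z)|\le f_i(\operatorname{Re}z)$ if $\operatorname{Re}z<\lambda$;

b) $f_i(-t)\le(1+t)^{-d_i}$ if $t\ge0$;

c) $f_i(x)\le(1-x/\lambda)^{-N}$ if $0\le x<\lambda$.

Part c) takes the place of the product formula of [8]. It does not require real eigenvalues.

## III. Harmonic instability

Let $\Gamma(N,D,\lambda)$ be the infimum of $\gamma$ over all stable networks (1) with at most $N$ followers, depth at least $D$ and Fiedler eigenvalue at least $\lambda$.

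**Theorem 1.** *Under Assumption 1, for all integers $1\le D\le N$ and all $\lambda\in(0,1]$,*
$$cE\le\log\big(2\,\Gamma(N,D,\lambda)\big)\le CE,\qquad E=\log(2D)+\frac{D}{\lambda^{-1/2}+\log(N/D)} . \tag{5}$$
*The lower bound holds for every $M$ with at least two integrators.*

**Corollary 1.** *Let Assumption 1 hold. Fix $\lambda\in(0,1]$ and integers $N_n\ge D_n\to\infty$. A harmonically stable sequence of networks with at most $N_n$ followers, depth at least $D_n$ and Fiedler eigenvalue at least $\lambda$ exists if and only if $N_n/D_n\to\infty$.*

Sufficiency follows from the upper bound in (5). Necessity follows from the lower bound, applied with the actual depth of each network. The case $N=D$ is the two-integrator result of [8].

### A. Lower bounds for every graph

In this subsection $M$ has at least two integrators and the network is stable. We put $\rho=1/(4B)\le1/4$, with $B$ from Lemma 1. The tools are the Poisson inequality and the maximum principle for subharmonic functions [17].

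The first lemma plays the role of the integral constraint [2]. It says that a distant follower either has a large norm or has a large value of $f_i$ inside the cusp.

**Lemma 3.** If $0<x<\lambda$ and $x\le\rho^2$, then
$$\log\max\{\gamma_i,f_i(x)\}\ge\frac{\rho}{10}\,d_i\sqrt x .$$

*Proof.* Let $A=\max\{\gamma_i,f_i(x)\}\geq 1$. Consider $z=x/2-\sigma^2$ for $\sigma$ in the disk $|\sigma-\rho|\le\rho$. In this disk, $\operatorname{Re}\sigma\ge|\sigma|^2/(2\rho)$.

Suppose $\operatorname{Re}z>x$. Then $\operatorname{Re}\sigma^2<-x/2$, so $|\operatorname{Im}\sigma|\ge|\sigma|/\sqrt2$ and $|z|\le2|\sigma|^2$. Hence
$$|\operatorname{Im}z|=2\operatorname{Re}\sigma\,|\operatorname{Im}\sigma|\ge\frac{|\sigma|^3}{\sqrt2\,\rho}\ge B|z|^{3/2},$$
and $z\in\Omega$. Every point of the disk is therefore mapped into $\Omega$ or into $\{\operatorname{Re}z\le x\}$. By (3) and Lemma 2a), the function $g(\sigma)=f_i(x/2-\sigma^2)$ is analytic on the closed disk and satisfies $|g|\le A$ there.

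On the arc $\sigma=\rho(1+e^{\jmath\theta})$, $|\theta|\le\pi/3$, we have $\operatorname{Re}\sigma^2\ge3\rho^2/2$, so $\operatorname{Re}z\le-\rho^2$. By Lemma 2a) and b), on this arc
$$\log|g|\le-d_i\log(1+\rho^2)\le-0.9\,\rho^2d_i .$$

At $\sigma_0=\sqrt{x/2}$ we have $g(\sigma_0)=1$. The normalized Poisson kernel of the disk at $\sigma_0$ is at least $\sigma_0/(2\rho)$. The arc is one third of the circle, so its harmonic measure is at least $\sigma_0/(6\rho)\ge\sqrt x/(9\rho)$. The Poisson inequality gives
$$0=\log|g(\sigma_0)|\le\log A-\frac{\sqrt x}{9\rho}\cdot0.9\,\rho^2d_i .\qquad\blacksquare$$

The second lemma shows that large values of $f_i$ penetrate very little toward the tip of the cusp.

**Lemma 4.** If $0<x\le x_1<\lambda$ and $x_1\le\rho^2$, then
$$\log f_i(x)\le\log\gamma_i+2\exp\!\big(-2\rho\,(x^{-1/2}-x_1^{-1/2})\big)\log f_i(x_1).$$

*Proof.* Let
$$S=\{z:\ 0\le\operatorname{Re}z\le x_1,\ \ |\operatorname{Im}z|\le2B(\operatorname{Re}z)^{3/2}\}.$$
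In $S$ we have $|\operatorname{Im}z|\le\frac12\operatorname{Re}z$, so $|z|^{3/2}\le2(\operatorname{Re}z)^{3/2}$. The two curved sides of $S$ therefore lie in $\Omega$.

Put $\eta(z)=\operatorname{Re}\exp(-2\rho z^{-1/2})$. For $z\in S$ with $t=\operatorname{Re}z>0$,
$$2\rho\,|z^{-1/2}-t^{-1/2}|\le\rho\,t^{-3/2}|\operatorname{Im}z|\le\tfrac12 .$$
Since $e^{-1/2}\cos\frac12>\frac12$, it follows that $\eta(z)\ge\frac12e^{-2\rho/\sqrt t}$. The function $\eta$ is harmonic inside $S$ and extends continuously to the tip with the value zero.

Now consider the subharmonic function
$$\log|f_i(z)|-2e^{2\rho/\sqrt{x_1}}\,\log f_i(x_1)\,\eta(z).$$
On the curved sides it is at most $\log\gamma_i$, by (3). On the vertical side it is at most $0$, by Lemma 2a). It is therefore at most $\log\gamma_i$ at $z=x$, which is the claim. $\blacksquare$

**Theorem 2.** *Let $M$ have at least two integrators. Every stable network (1) has the following properties.*

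*a) If $\log f_i(\lambda/2)\le Kd_i$ with $K\ge1$, then*
$$\log\gamma_i\ge\frac{c\,d_i}{\lambda^{-1/2}+\log K}.$$

*b) For every follower,*
$$\log\gamma_i\ge\frac{c\,d_i}{\lambda^{-1/2}+\log(N/d_i)} .$$

*c) Regardless of $N$ and $\lambda$, we have $\gamma\ge cD/\log(2D)$.*

*Proof.* a) Let $x_1=\min\{\lambda/2,\rho^2\}$ and $m_0=2x_1^{-1/2}$. For $m\ge m_0$, Lemma 4 gives
$$\log f_i(m^{-2})\le\log\gamma_i+2e^{-\rho m}\log f_i(\lambda/2). \tag{6}$$
Combining this with Lemma 3,
$$\frac{\rho d_i}{10m}\le\log\gamma_i+2Kd_ie^{-\rho m}.$$
Take $m=m_0+(2/\rho)\log(80K/\rho^2)$. Then $2Ke^{-\rho m/2}\le\rho^2/40$ and $e^{-\rho m/2}\le2/(\rho m)$, so the last term is at most $\rho d_i/(20m)$. Hence $\log\gamma_i\ge\rho d_i/(20m)$. Finally, $m\le C(\lambda^{-1/2}+\log K)$ because $\lambda\le1$.

b) By Lemma 2c), $\log f_i(\lambda/2)\le N\log2$. Apply a) with $K=N/d_i$.

c) In this part $\|\cdot\|$ is the maximum norm of a vector and the induced norm of a matrix. For $x<\lambda$ the matrix $G(x)$ is nonnegative, so $\|G(x)\|=\|G(x)\mathbf 1\|$. Also $\|G(x)\|\ge1/(\lambda-x)$.

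Put $x_*=\rho^2/(4\gamma^2)$, and let $0<x\le x_*$ with $x<\lambda$. The point $z=x+2\jmath Bx^{3/2}$ lies in $\Omega$, as in the proof of Lemma 4. By (2) and (3), $\|G(z)\mathbf 1\|\le2\gamma/x$. The resolvent identity $G(x)=G(z)+(x-z)G(x)G(z)$, applied to $\mathbf 1$, gives
$$\|G(x)\|\le\frac{2\gamma}{x}+4B\gamma\sqrt x\,\|G(x)\|\le\frac{2\gamma}{x}+\frac12\|G(x)\| .$$
Thus $\|G(x)\|\le4\gamma/x$.

Since $\|G(x)\|\to\infty$ as $x\uparrow\lambda$, we must have $\lambda>x_*$. Then (2) gives $f_i(x_*)\le1+4\gamma\le5\gamma$ for all $i$. Lemma 3 at $x_*$, applied to a follower with $d_i=D$, yields
$$\gamma\log(5\gamma)\ge\rho^2D/20 .$$
This implies c). $\blacksquare$

Part c) shows that the linear growth of the symmetric platoon [4], [5] is within a logarithmic factor of the best that any graph of the same depth can achieve.

### B. Networks that attain the bounds

Call a network *triangular* if its links form no directed cycle and every follower has total weight exactly one. After reordering, $L$ is then triangular with unit diagonal. So $\lambda=1$, and the network is stable under Assumption 1. Put
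$$\zeta=\frac1{1-z}=\frac{M}{1+M},\qquad R=\Big\|\frac{M}{1+M}\Big\|_\infty\ge1 .$$
In a triangular network $f_i=\zeta\sum_jw_{ij}f_j$, with $f_0=1$. Therefore
$$f_i(z)=\sum_{\text{chains from }i\text{ to }0}(\text{product of the weights})\;\zeta^{\text{length}}, \tag{7}$$
and the products of the weights sum to one.

The following lemma supplies a stage whose output has gain close to one. It is proved in Appendix B.

**Lemma 5.** Let $Z\subset\mathbb C$ and $\beta\in(0,1]$ satisfy $|z-\mu|\ge\beta\mu^{3/2}$ for all $z\in Z$ and $\mu\in(0,1]$. There is a constant $C_1\geq1$, depending only on $\beta$, with the following property. For every integer $m\ge2$ there are a triangular network with at most $e^{C_1m}$ followers and a probability vector $(\pi_i)$ on its followers such that, for all $z\in Z$,
$$\max_i|f_i(z)|\le C_1m^4,\qquad\Big|\sum_i\pi_if_i(z)\Big|\le1+\frac6m .$$

*Proof of Theorem 1.* A network of depth at least $D$ has a follower at distance exactly $D$. Apply Theorem 2b) to that follower. Theorem 2c) and $\gamma\ge1$ give $\log(2\gamma)\ge c\log(2D)$. Together these prove the lower bound.

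For the upper bound, take $C_1$ from Lemma 5 with $Z=\Omega$, which is allowed by Lemma 1b). There are two cases.

*Wide case:* $\log(N/D)>2C_1\lambda^{-1/2}$. Let
$$m=\min\{D+1,\lfloor C_1^{-1}\log(N/D)\rfloor\}\ge2 .$$
Connect $D$ copies of the network of Lemma 5 in series, as follows. In copy $k\ge2$, replace each link of weight $w$ to the leader by links of weights $w\pi_i$ to the followers $i$ of copy $k-1$.

The result is triangular, so its Fiedler eigenvalue is $1\geq\lambda$. It has at most $N$ followers and depth at least $D$. Follower $i$ of copy $k$ has the response $f_i\cdot(\sum_j\pi_jf_j)^{k-1}$. By (3),
$$\log\gamma\le\log(C_1m^4)+\frac{6D}{m}\le C\log(2D)+\frac{CD}{\log(N/D)}\le CE .$$

*Narrow case:* $\log(N/D)\le2C_1\lambda^{-1/2}$. It suffices to find a platoon of $D$ followers with Fiedler eigenvalue at least $\lambda$ and $\log\gamma\le C(\log(2D)+D\sqrt\lambda)$. For $\lambda>1/2$, predecessor following does this, since it has $\gamma=R^D$.

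For $\lambda\le1/2$, put $\lambda'=\max\{\lambda,1/(2D^2)\}$ and define $\delta>0$ by $\cosh\delta=1/(1-\lambda')$. Then $\delta\le2\sqrt{\lambda'}$. Use the asymmetric platoon
$$w_{i,i-1}=\frac{e^{\delta}}{2\cosh\delta},\quad w_{i,i+1}=\frac{e^{-\delta}}{2\cosh\delta}\quad(i<D),\qquad w_{D,D-1}=1 .$$
The positive vector $v_i=e^{\delta i}$ satisfies $Lv\ge\lambda'v$, so the Fiedler eigenvalue is at least $\lambda'$.

Let $\Delta$ be diagonal with $\Delta_{i+1}/\Delta_i=(w_{i+1,i}/w_{i,i+1})^{1/2}$. Then $\Delta^{-1}L\Delta$ is symmetric, and the condition number of $\Delta$ is at most $\sqrt2\,e^{\delta D}$. The spectrum of $L$ lies in $[\lambda',2]$, so the platoon is stable. By Lemma 1b),
$$\gamma\le\frac{\sqrt2\,e^{\delta D}}{\beta\,\lambda'^{3/2}}\le CD^3e^{2D\sqrt\lambda}.$$
This is the required bound. $\blacksquare$

## IV. Special cases

### A. Nearest-neighbor formations in several lanes

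The wide networks above contain followers with many links. Such followers are not needed when the width is at most the length.

An *$\ell\times W$ formation* has one follower at each site $(k,h)$, with row $1\le k\le\ell$ and lane $1\le h\le W$. A follower may sense only the four adjacent sites. Followers in the first row may also sense the leader.

**Theorem 3.** *Let Assumption 1 hold and let $1\le W\le\ell$.*

*a) Every stable $\ell\times W$ formation has $\log\gamma\ge c\,\ell/(\lambda^{-1/2}+\log W)$.*

*b) There is a triangular $\ell\times W$ formation in which each follower senses at most two vehicles and*
$$\log\gamma\le\frac{C\,\ell}{\log(2W)} .$$
*The same bound holds for the logarithm of the $\mathcal H_\infty$ norm of its whole transfer matrix from $r$ to $y$.*

*Proof.* a) The depth is at least $\ell$, so some follower has $d_i=\ell$. Apply Theorem 2b) with $N=\ell W$.

b) We first construct a polynomial in $\zeta^2$, and then realize it by two rows of vehicles.

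Let $Z=\{2z-z^2:z\in\Omega\}$. For $\mu\in(0,1]$ put $\mu_\pm=1\pm\sqrt{1-\mu}$, so that $\mu/2\le\mu_-\le1\le\mu_+<2$. By Lemma 1b), for $z\in\Omega$,
$$|2z-z^2-\mu|=|z-\mu_-|\,|z-\mu_+|\ge\tfrac13\beta^2\mu^{3/2}.$$
So Lemma 5 applies to $Z$. Let $C_1$ be its constant, and put
$$V=\min\{W,\lceil\sqrt\ell\,\rceil\},\qquad m=\lfloor C_1^{-1}\log V\rfloor .$$
Since $W\le\ell$, we have $\log(2V)\ge\frac12\log(2W)$. If $m<2$, then $W$ is bounded by a constant, and predecessor following in each lane proves b).

Let $m\ge2$. By (7), the output $\sum_i\pi_if_i$ in Lemma 5 is a polynomial $P(\zeta)=\sum_{h=1}^{V}c_h\zeta^h$ with $c_h\ge0$ and $\sum_h c_h=1$. Because $1/(1-(2z-z^2))=\zeta^2$, we obtain
$$|P(\zeta^2)|\le1+6/m\qquad(z\in\Omega). \tag{8}$$

Divide the lanes into bands of adjacent lanes, each of width between $V$ and $2V$. There are no links between bands. Within a band, group the rows into consecutive pairs. Denote the followers of a pair by $A_1,A_2,\dots$ in its first row and $B_1,B_2,\dots$ in its second row. The links are as follows.

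- $A_1$ senses the vehicle directly ahead with weight one. That vehicle is $B_1$ of the previous pair, or the leader.
- For $h\ge2$, $A_h$ senses $A_{h-1}$ with weight one.
- $B_h$ senses $A_h$ with weight $\alpha_h$ and $B_{h+1}$ with weight $1-\alpha_h$. Here $\alpha_h=c_h/\sum_{l\ge h}c_l$, with $c_h=0$ for $h>V$ and $\alpha_h=1$ if the denominator vanishes.

In the last lane of the band $\alpha_h=1$, so no link leaves the band. If $\ell$ is odd, the last row consists of vehicles $A_h$ only. The formation is triangular.

Consider the chain from $B_1$ to the vehicle ahead of $A_1$ that changes rows in lane $h$. It has length $2h$ and weight $\alpha_h\prod_{l<h}(1-\alpha_l)=c_h$. So a complete pair of rows has the transfer function $P(\zeta^2)$.

The entry $G_{ij}$ has an expansion like (7) over the chains from $i$ to $j$, with one factor $\zeta$ for each follower on the chain. The total weight of these chains is at most one. Within one pair a chain visits at most $4V$ followers, and every chain between pairs passes through the intermediate vehicles $B_1$. Hence each nonzero $f_i$ or $G_{ij}$ is a product of at most two factors bounded by $R^{4V}$ and at most $\ell/2$ factors $P(\zeta^2)$. By (8),
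$$|f_i(z)|,\ |G_{ij}(z)|\le R^{8V}e^{3\ell/m}\qquad(z\in\Omega).$$

The spectral norm of $G(z)$ is at most $N\le\ell^2$ times its largest entry. Finally, $m\ge c\log(2W)$, $V\le2\sqrt\ell$ and $W\le\ell$ give
$$2\log\ell+8V\log R+3\ell/m\le C\ell/\log(2W).\qquad\blacksquare$$

With a uniform Fiedler bound, formations with a bounded number of lanes are thus harmonically unstable. If $W\to\infty$, the formations in b) are harmonically stable, and their closed-loop poles are exactly those of one vehicle following the leader. On an $\ell\times\ell$ square, the optimal norm for fixed $\lambda$ is $\exp(\Theta(\ell/\log\ell))$.

### B. Links in both directions

The formations of Theorem 3b) use one-way links. Suppose instead that all links between followers are two-way with weights bounded below, and that a single follower senses the leader. Then width gives no advantage.

**Corollary 2.** *Let $M$ have at least two integrators. Suppose that only follower $1$ senses the leader, and that for some $w\in(0,1]$, $w_{ij}>0$ implies $w_{ji}\ge w$ for all followers $i,j$. If the network is stable, then for any graph and any $N$,*
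$$\log\gamma_i\ge\frac{c\,d_i}{\lambda^{-1/2}+\log\log(e/w)} .$$

*Proof.* Let $x=\lambda/2$. A diagonal entry of the nonnegative matrix $G(x)$ is at most its spectral radius $2/\lambda$. Hence $f_1(x)=G_{11}(x)b_1\le2/\lambda$.

If follower $i$ senses follower $j$, row $j$ of $(L-xI)f=b$ gives $f_j(x)\ge wf_i(x)$. Along a shortest chain we obtain $f_i(x)\le(2/\lambda)w^{-d_i}$. Apply Theorem 2a) with $K=(1+\log(2/\lambda))\log(e/w)$. $\blacksquare$

### C. Weak links to the leader

A link of very small weight can reduce $d_i$ while hardly changing the dynamics. The next bound uses a weighted distance instead. Let $\tau_i=(L^{-1}\mathbf 1)_i=f_i'(0)$ be the mean of the $i$th density in (4). Under Assumption 1, $\tau_i/k_0$ is the steady lag of follower $i$ behind a leader with unit acceleration.

**Corollary 3.** *If $M$ has at least two integrators, every stable network satisfies*
$$\log(2\gamma_i)\ge \frac{c\,\tau_i}{(\lambda^{-1/2}+\log N)^2}.$$

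*Proof.* Jensen's inequality in (4) gives $\log f_i(x)\ge x\tau_i$. Use (6) and Lemma 2c) with $m=m_0+\rho^{-1}\log(2N)$ to get $\tau_i\le m^2(1+\log\gamma_i)$. $\blacksquare$

### D. Three or more integrators

With three integrators the cusp closes. Stability then requires a uniform Fiedler bound, as in [14], and no topology avoids exponential growth.

**Corollary 4.** *If $M$ has at least three integrators, every stable network satisfies $\log\gamma_i\ge c\,d_i$.*

*Proof.* By Lemma 1a), $[0,x_0]\subset\Omega$ for some $x_0>0$, so stability forces $\lambda>x_0$. The Cauchy–Schwarz inequality in (4) and Lemma 2b) give $\gamma_i\ge f_i(x_0)\ge1/f_i(-x_0)\ge(1+x_0)^{d_i}$. $\blacksquare$

## V. Conclusion

For identical agents satisfying Assumption 1, we have found the order of the logarithm of the least $\mathcal H_\infty$ norm that is compatible with a given size, depth and Fiedler bound. Topology can reduce the exponential growth rate by a factor of the order of the logarithm of the width, and by no more. Harmonic instability is therefore unavoidable under a uniform Fiedler bound when the width is bounded. It can be avoided by planar nearest-neighbor formations whose width grows.

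The constructions establish what is possible and are not proposed as practical designs. The gain from additional lanes is slow, and the constants have not been optimized. The planar formation relies on cancellations between large signals, and we make no claim about its robustness to model mismatch. Its Laplacian is far from normal, so its eigenvalues alone do not describe its transients [18]. Agents with different dynamics, and different weights for position and velocity, are outside the model treated here.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* a) The condition $|\operatorname{Im}z|\ge B|z|^{3/2}$ implies $|z|\le B^{-2}$, so only small $z$ matter.

Suppose $M(s)\sim k/s^\nu$ at the origin with $\nu\ge3$. Then $p+zq$ has $\nu$ roots of the form $(-kz)^{1/\nu}(1+o(1))$. One of them has argument at most $\pi/3+o(1)$ in modulus. So all small $z$ belong to $\Omega$.

Suppose $\nu=2$, with $M(s)=(k_0+k_1s+O(s^2))/s^2$ and $k_0\ne0$ real. The two small roots solve $s^2=-z(k_0+k_1s+O(s^2))$, and they are
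$$s_\pm=\pm\sqrt{-k_0z}-\tfrac12k_1z+O(|z|^{3/2}). \tag{9}$$
Every $u\ne0$ satisfies $|\operatorname{Re}\sqrt u|\ge|\operatorname{Im}u|/(2|u|^{1/2})$. So one of the two roots has real part at least
$$\frac{|k_0|^{1/2}|\operatorname{Im}z|}{2|z|^{1/2}}-C|z| .$$
This is nonnegative when $|\operatorname{Im}z|\ge B|z|^{3/2}$ and $B$ is large.

b) Let $\mu$ be small, $\beta\le1/2$ and $|z-\mu|\le\beta\mu^{3/2}$. Then $\operatorname{Re}z\ge\mu/2$, and
$$|\operatorname{Im}\sqrt z|\le|\sqrt z-\sqrt\mu|\le\beta\mu .$$
By (9),
$$\operatorname{Re}s_\pm\le\sqrt{k_0}\,\beta\mu-\tfrac14k_1\mu+O(\mu^{3/2}),$$
which is negative for small $\beta$ and $\mu$. The other roots are close to the stable poles of $M$. Hence $z\notin\Omega$.

The remaining values of $\mu$ form a compact interval disjoint from the closed set $\Omega$. They are covered by decreasing $\beta$. $\blacksquare$

*Proof of Lemma 2.* a) This follows from (4).

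b) Put $f_0=1$ and $d_0=0$. We show by induction on $k$ that $f_i(-t)\le(1+t)^{-\min\{k,d_i\}}$ for all $i$. The case $k=0$ follows from (4). For the inductive step, note that
$$f_i(-t)=\frac{\sum_jw_{ij}f_j(-t)}{L_{ii}+t},\qquad\frac{L_{ii}}{L_{ii}+t}\le\frac1{1+t},$$
and that $d_j\ge d_i-1$ whenever $w_{ij}>0$.

c) Fix $x\in[0,\lambda)$ and omit the argument. The matrix $L-xI$ and its principal submatrices are nonsingular M-matrices, so their inverses are nonnegative [19].

For each $k$, the vector $v=f-(f_k/G_{kk})Ge_k$ has $v_k=0$. It also satisfies $((L-xI)v)_j=b_j\ge0$ for $j\ne k$. Inverting the submatrix without row and column $k$ gives $v\ge0$. This is the standard inequality $G_{ik}f_k\le G_{kk}f_i$.

Since $f'=Gf$, and every eigenvalue of $G$ has modulus at most $1/(\lambda-x)$,
$$f_i'\le(\operatorname{tr}G)\,f_i\le\frac{N}{\lambda-x}\,f_i .$$
Integrate from $0$, where $f_i=1$. $\blacksquare$

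## Appendix B. Proof of Lemma 5

In this appendix, constants depend only on $\beta$. We first imitate one slow vehicle by a triangular network, and then mix several such imitations.

The first step is a version of pole shifting, as in Runge's theorem, that keeps all weights nonnegative. The idea of mixing powers of a shift over many scales to improve resolvent bounds is known from discrete subordination [20]. Here the mixture is fitted to a cusp and its size is counted.

**Lemma 6.** For every integer $m\ge2$ and every $\mu\in[m^{-2},1]$ there is a triangular network with $n\le e^{Cm}$ followers such that, for all $z\in Z$,
$$\max_i|f_i(z)|\le Cm^4,\qquad\Big|f_n(z)-\frac{\mu}{\mu-z}\Big|\le\frac1m .$$

*Proof.* *The weights.* Let $\theta=\beta/28$, and define
$$\mu_0=1,\qquad\mu_{k+1}=\max\{\mu,\ \mu_k-\theta\mu_k^{3/2}\}.$$
Stop at the first index $J$ with $\mu_J=\mu$. Every step except possibly the last increases $\mu_k^{-1/2}$ by at least $\theta/2$. Hence $J\le2m/\theta$.

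For $0\le k<J$ put $a_k=\mu_k-\mu_{k+1}$ and
$$g_k(\xi)=\frac{2^{-k}\xi}{1-(1-2^{-k})\xi}.$$
Each $g_k$ is the generating function of a geometric distribution on $\{1,2,\dots\}$ with mean $2^k$. Define
$$\Psi(\xi)=1-\sum_{k<J}a_kg_k(\xi)=1-\sum_{l\ge1}v_l\xi^l .$$
Then $v_l\ge0$ and $\Psi(1)=\mu$. Let follower $i$ sense follower $i-l$ with weight $v_l$, for $1\le l<i$, and let it sense the leader with the remaining weight $1-\sum_{l<i}v_l\ge\mu$. This network is triangular, and $L$ is the lower triangular Toeplitz matrix with symbol $\Psi$.

*The symbol stays inside the cusp.* Fix $|\xi|\le1$ and put $t=|1-\xi|$. The denominator of $g_k$ has modulus at least $2^{-k}$. It also has modulus at least $t-2^{-k}$, and therefore at least $t/2$. Consequently
$$|1-g_k(\xi)|\le2^kt,\qquad t\,|g_k(\xi)|\le2^{1-k}.$$

Let $j\in\{0,\dots,J\}$ be the number of indices $k<J$ with $2^kt\le1$. Then $|1-g_k|\le2\cdot2^{-|k-j|}$ for $k<j$, and $|g_k|\le2\cdot2^{-|k-j|}$ for $j\le k<J$. Since $(\mu_k/\mu_{k+1})^{3/2}\le(1-\theta)^{-3/2}\le3/2$, we also have
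$$a_k\le\theta\mu_k^{3/2}\le\theta\,(3/2)^{|k-j|}\mu_j^{3/2}.$$
Using $\mu_j=1-\sum_{k<j}a_k$, we obtain
$$|\Psi(\xi)-\mu_j|=\Big|\sum_{k<j}a_k(1-g_k)-\sum_{j\le k<J}a_kg_k\Big|\le2\theta\mu_j^{3/2}\sum_{l\in\mathbb Z}\Big(\frac34\Big)^{|l|}=\frac\beta2\mu_j^{3/2}.$$
As $\mu_j\ge m^{-2}$, the hypothesis on $Z$ gives
$$|\Psi(\xi)-z|\ge\frac{\beta}{2m^3}\qquad(|\xi|\le1,\ z\in Z). \tag{10}$$

*The responses.* Fix $z\in Z$ and write
$$F(\xi)=\frac{z}{\Psi(\xi)-z}=\sum_{l\ge0}F_l\xi^l .$$
By (10), $F$ is analytic on the closed unit disk. On this disk $|\Psi|\le2$ and $|\Psi'|\le2^J$. Therefore
$$|F|\le1+\frac{|\Psi|}{|\Psi-z|}\le Cm^3,\qquad|F'|=\frac{|F|\,|\Psi'|}{|\Psi-z|}\le Cm^62^J .$$

The matrix $zG(z)$ is lower triangular Toeplitz with symbol $F$. By (2),
$$f_i(z)=1+\sum_{l<i}F_l,\qquad\text{while}\qquad1+F(1)=\frac{\mu}{\mu-z}.$$
The Cauchy–Schwarz inequality and Parseval's identity give
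$$\Big|f_n(z)-\frac\mu{\mu-z}\Big|\le\sum_{l\ge n}|F_l|\le\sqrt{2/n}\,\sup_{|\xi|\le1}|F'|\le\frac{Cm^62^J}{\sqrt n}.$$
This is at most $1/m$ for some $n\le e^{Cm}$ that does not depend on $z$.

Finally, the $L^1$ bound for the Dirichlet kernel shows that every partial sum $\sum_{l<i}F_l$ with $i\le n$ has modulus at most $C\log(2n)\sup|F|\le Cm^4$. $\blacksquare$

*Proof of Lemma 5.* Let $a=m^{-2}$, and let $\varsigma$ be the semicircle probability distribution on $[a,1]$. For $z\notin[a,1]$ its Stieltjes transform is
$$\int\frac{d\varsigma(\mu)}{\mu-z}=\frac{4\chi(z)}{1-a},\qquad\text{where}\quad\chi+\frac1\chi=\frac{2(1+a-2z)}{1-a},\quad|\chi|<1 .$$
In particular, $\chi(0)=(m-1)/(m+1)$. The function $\chi$ is the spatial decay factor of a weakly asymmetric platoon after symmetrization.

Let $\kappa$ be the probability measure proportional to $d\varsigma(\mu)/\mu$. For $z\in Z$,
$$\Big|\int\frac{\mu}{\mu-z}\,d\kappa(\mu)\Big|=\frac{|\chi(z)|}{\chi(0)}\le\frac{m+1}{m-1}\le1+\frac4m .$$

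For $z\in Z$ and $\mu\in[a,1]$, the derivative of $\mu/(\mu-z)$ with respect to $\mu$ has modulus $|z|/|\mu-z|^2\le2m^6/\beta^2$. Move the mass of $\kappa$ to a grid in $[a,1]$ with mesh at most $\beta^2/(2m^7)$. The grid needs at most $Cm^7$ points, and the integral changes by at most $1/m$, uniformly on $Z$.

For each grid point take the network of Lemma 6, and attach all these networks to one leader. Let $\pi$ assign the mass of each grid point to the last follower of the corresponding network. The union is triangular and has at most $Cm^7e^{Cm}\le e^{C_1m}$ followers. On $Z$, each follower satisfies $|f_i|\le C_1m^4$, and
$$\Big|\sum_i\pi_if_i\Big|\le1+\frac4m+\frac1m+\frac1m .\qquad\blacksquare$$
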